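\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ran}{\mathbb{R}_{\mathrm{an}}}
\newcommand{\Rae}{\mathbb{R}_{\mathrm{an,exp}}}

\begin{document}
\title{No Closed Form in $(q,\gamma,\delta)$ for the Rate-Distance Trade-off\\
of List-Decodable Insertion-Deletion Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C_q(\gamma,\delta)$ be the highest rate of $q$-ary codes that are list-decodable
from a $\gamma$ fraction of insertions together with a $\delta$ fraction of deletions.
For every fixed $q\ge2$ and $0<\gamma<q-1$, we give inner and outer bounds that agree up
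to $o(\delta)$ as $\delta\to0$. The answer involves the mean meeting time of two greedy
embeddings, which tends to an explicit Lambert series for large alphabets. We deduce that
no formula in $(q,\gamma,\delta)$ built from arithmetic, exponentials, logarithms and
optimization over a fixed number of real variables equals $C_q$ for infinitely many $q$.
For each single $q$, including $q=2$, we rule out a smaller class that contains the usual
entropy formulas: piecewise algebraic expressions with non-nested logarithms.
\end{abstract}

\section{Introduction}
For symbol substitutions, the rate that list-decodable codes can achieve is given by one
short formula, $1-H_q(p)$, valid for all alphabet sizes. Much work on synchronization
errors has sought a counterpart of this formula for insertions and deletions. This paper
shows that there is none.

A code $\mathcal C\subseteq\Sigma^n$ over $\Sigma=[q]$ is
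\emph{$(\gamma,\delta,L)$-list-decodable} if no string can be reached from more than $L$
codewords by at most $\gamma n$ insertions and at most $\delta n$ deletions. The
\emph{capacity} $C_q(\gamma,\delta)$ is the supremum of
$\limsup\frac1n\ln|\mathcal C_n|$ over families of such codes with $L$ polynomial in $n$.
We measure rates in nats; dividing by $\ln q$ gives the usual normalization.

Haeupler and Shahrasbi~\cite{HS} studied $C_q$ as a surface over the
$(\gamma,\delta)$-plane and enclosed it between two explicit surfaces. The curve along
which it reaches zero is an explicit polygon~\cite{GHS}, and its binary insertion-only
section was recently shown to be an entropy formula~\cite{CDR}. These results suggest that
the whole surface might have a similar description. We find an obstruction by computing
exactly how the surface leaves the plane $\delta=0$.

\subsection{Our Results}
Fix $q\ge2$ and $0<\gamma<q-1$, and put
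\[
\nu=\frac{\gamma}{q-1},\qquad
\Phi(\gamma)=(1+\gamma)\ln\frac{q}{1+\gamma}-\gamma\ln\frac{q-1}{\gamma}.
\]
Let $\pi$ be the law of the following random string. The first symbol is uniform. Each
later symbol is a copy of its predecessor with probability $\nu$, and is otherwise
\emph{redrawn} uniformly from $\Sigma$. On this string we run a \emph{race} between a rear
pointer, starting at position $1$, and a front pointer, starting at position $2$. If the
pointers see equal symbols, both advance. Otherwise only one advances: the rear with
probability $1/(1+\nu)$ and the front with probability $\nu/(1+\nu)$. Let $T_q(\nu)$ be
the expected number of moves that the rear makes until the pointers meet.

\paragraph{Matching bounds.}
Theorems~\ref{thm:outer} and~\ref{thm:inner} show that, as $\delta\to0$ with $q$ and
$\gamma$ fixed,
\begin{equation}\label{eq:main}
C_q(\gamma,\delta)=\Phi(\gamma)
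-\delta\ln\frac{e\,q\,(1-\nu)}{(1+\gamma)\,T_q(\nu)\,\delta}+o(\delta).
\end{equation}
The inner bound is existential and has constant list size. The outer bound holds for all
subexponential list sizes. For comparison, the outer bound of~\cite{HS} is
$\Phi(\gamma)-O(\delta)$ in this regime, and the inner bound of~\cite{HS} tends to
$\Phi(\gamma)-\gamma\ln\frac q{q-1}$.

\paragraph{No closed form across alphabet sizes.}
The race can be solved in the limit of large alphabets. With $\nu=s/(1-s+s^2)$ and
$0<s<1$,
\begin{equation}\label{eq:lambert}
\lim_{q\to\infty}(1-\nu)T_q(\nu)
=2\Big(\frac1s-s\Big)\sum_{k\ge1}\frac{s^k}{1-(-s)^k}-(1-s).
\end{equation}
The sum is a combination of three copies of the generating function of the number of
divisors. From this we derive Theorem~\ref{thm:closed}: \emph{any closed form
$F(q,\gamma,\delta)$ equals $C_q$ for at most finitely many $q$}. A closed form may use
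real constants, arithmetic, $\exp$, $\ln$, case distinctions, inverse and implicit
functions, and nested suprema and infima over a fixed number of real variables. Formally,
it is a function definable in the structure $\Rae$. The theorem applies even if $F$ is
only required to be correct up to $o(\delta)$ as $\delta\to0$. Thus rounded quantities like
the $\lfloor\delta q\rfloor$ in~\cite{HS} do not help.

\paragraph{No entropy formula for any one alphabet size.}
Theorem~\ref{thm:entropy} shows that, for every $q\ge2$, the function $C_q$ is not a
semialgebraic expression in $\gamma$, $\delta$ and logarithms of semialgebraic functions.
Both surfaces of~\cite{HS} and the formula of~\cite{CDR} are expressions of this kind. We
do not rule out a general closed form for one particular $q$, nor formulas that use
integrals or infinite series.

\paragraph{Approach.}
The capacity is the value of a game between a distribution on codewords and a distribution
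on received words. At $\delta=0$, the law $\pi$ and the uniform law form an equilibrium in
which each player is indifferent between all strings. Deletions break this indifference,
by an amount that depends on the local statistics of the strings. We show that a player
who changes these statistics can be detected by the opponent, and then loses an amount of
rate that does not shrink with $\delta$. So only typical strings matter. For them, the race
counts the places at which a deletion reaches received words that other deletions do not.

\subsection{Related Work}

\subsubsection{Insertion-Only and Deletion-Only Codes}
Haeupler, Shahrasbi and Sudan~\cite{HSS} bounded the capacity on both coordinate planes.
They proved $C_q(\gamma,0)\le\Phi(\gamma)$ by averaging over a uniform received word. Con,
Doron and Ribeiro~\cite{CDR} proved equality for $q=2$, and showed that the binary
deletion-only capacity is $1-H_2(\delta)+o(\delta)$ bits. Theirs is the work closest to
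ours. The use of Markov codewords comes from~\cite{CDR}, and the first part of our
Lemma~\ref{lem:equalizer} is the $q$-ary form of their generating function calculation.

\subsubsection{General Case}
Guruswami, Haeupler and Shahrasbi~\cite{GHS} determined where $C_q$ is positive. Inner
bounds from uniformly random codes appear in~\cite{LTX,HS}. The outer bound of~\cite{HS}
spends the deletions on shrinking the alphabet and then applies the averaging argument
of~\cite{HSS}. We also use averaging, but we let the deletions depend on the received word.

\subsubsection{Sources of the Techniques}
Expansions in the deletion probability are known for the random deletion channel around
its noiseless point~\cite{KMS,KM}, and they too require control of the statistics of
near-optimal inputs. Our overall plan follows the principle that the value of a finite
game changes, to first order, by the perturbation evaluated at the optimal
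strategies~\cite{Mills}. Interacting pointers of the kind we use appear in the frog dynamics
of Bukh and Cox~\cite{BC}. The use of divergent expansions to exclude definability is due to
van den Dries, Macintyre and Marker~\cite{DMM97}. Capacity formulas have been ruled out in
other models through uncomputability~\cite{BSP} and non-analyticity~\cite{MIMO}.

\section{Greedy Embeddings with One Deletion}\label{sec:prelim}
In Sections~\ref{sec:prelim}--\ref{sec:inner}, $q$ and $\gamma$ are fixed. Implied
constants may depend on them and on any displayed subscripts. Write $T=T_q(\nu)$ and
\[
w=\frac1\nu,\qquad \lambda=1+\frac{w-1}{q},\qquad
j=\lfloor\delta n\rfloor,\qquad m=n-j+\lfloor\gamma n\rfloor .
\]
Then $\frac w{q\lambda}=\frac1{1+\gamma}$, $\Phi(\gamma)=\ln w-(1+\gamma)\ln\lambda>0$
and $\Phi'(\gamma)=-\ln\lambda$. Let $\Psi$ be the right side of~\eqref{eq:main} without
its error term. It satisfies
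\begin{equation}\label{eq:psi}
e^{-n\Psi+o(n)}=w^{-n}\lambda^m\Big(\frac{e(w-1)n}{Tj}\Big)^{j}.
\end{equation}

We write $U$ for the uniform law, $x\preceq y$ if $x$ is a subsequence of $y$, and
$\theta$ for the shift that removes the first symbol. Codewords are extended by a fixed
symbol when an infinite string is needed. A function of $r$ consecutive symbols, for some
$r$, is called \emph{local}. For a local $g$ and a finite string $x$, we write $g[x]$ for
the sum of $g$ over all length-$r$ substrings of $x$.

Let $K_i(x,y)$ be the largest $k$ such that deleting at most $i$ symbols of
$x_1\cdots x_k$ leaves a subsequence of $y$. We say that $y\in\Sigma^m$ \emph{covers}
$x\in\Sigma^n$ if $K_j(x,y)\ge n$.

\begin{lemma}\label{lem:cover}
A code is $(\gamma,\delta,L)$-list-decodable if and only if every $y\in\Sigma^m$ covers at
most $L$ codewords.
\end{lemma}
\begin{proof}
A string that covers $x$ arises from $x$ by $j$ deletions and $\lfloor\gamma n\rfloor$
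insertions. Conversely, a word received after $i\le j$ deletions has length at most
$m+j-i$. Padding or truncating it to length $m$ gives a string that covers the codeword.
\end{proof}

Splitting an embedding between $y$ and $y'$ gives
\begin{equation}\label{eq:split}
K_i(x,yy')=\max_{0\le k\le i}\Big(K_k(x,y)+K_{i-k}\big(\theta^{K_k(x,y)}x,\,y'\big)\Big).
\end{equation}
Reveal $y$ one symbol at a time, and keep a rear pointer at position $K_0+1$ of $x$ and a
front pointer at position $K_1+1$. By~\eqref{eq:split}, each pointer advances when the new
symbol of $y$ equals the symbol under it. If the rear thereby reaches the front at position
$k$, then the front is moved to $k+1$. We call this a \emph{push at $k$}. The distance
between the pointers is the \emph{gap}.

For fixed $x$ and uniform $y$, the quantity $w^{K_0}\lambda^{-t}$ after $t$ symbols is a
martingale of mean one. Let $\PP_x$ be the law of $y$ that has these densities with respect
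to $U$. Under $\PP_x$, the next symbol of $y$ equals the rear's symbol with probability
$1/(1+\gamma)$, and each other symbol is $w$ times less likely. So, apart from steps in
which nothing moves, the pointers run the race on $x$ and restart it after each push.

Call a move of only one pointer, possibly followed by a push, a \emph{mismatch step}.
Whatever $x$ is, the gap along mismatch steps follows a random walk that goes up with
probability $\nu/(1+\nu)$. Started at $1$ and stopped at $0$, this walk satisfies
\begin{equation}\label{eq:visits}
\E[\text{number of visits to }d]=(1+\nu)\nu^{d-1}\qquad(d\ge1).
\end{equation}

\begin{lemma}\label{lem:renewal}
Let $x\sim\pi$ and $y\sim\PP_x$. From any fixed initial gap, the position of the first push
has a finite second moment, bounded uniformly in $q$ for fixed $\nu$. The distances between
later pushes are i.i.d.\ with mean $T$.
\end{lemma}
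\begin{proof}
The walk has negative drift, so the number of mismatch steps before a push has an
exponential tail. After a joint move the front sees a symbol not inspected before, which
equals the rear's symbol with conditional probability at most $(1+\nu)/2$. Hence the number
of joint moves before each mismatch step has a uniformly geometric tail. At a push at $k$,
only $x_1,\dots,x_k$ have been inspected. The Markov property and the symmetry of the
alphabet give the last claim.
\end{proof}

For a finite string $y$, define
\[
v_i(y)_b=\lambda^{-|y|}\,\E_\pi\big[w^{K_i(x,y)}\one\{x_{K_i+1}=b\}\big],\qquad
\varphi_i(y)=q\max_{b\in\Sigma}v_i(y)_b .
\]

\begin{lemma}\label{lem:equalizer}
For all $y$ and $b$ we have $v_0(y)_b=1/q$. In particular, $\int\PP_x\,d\pi(x)=U$.
Moreover, for uniform $y\in\Sigma^B$,
\[
\lim_{B\to\infty}\frac{\E_U\varphi_1(y)}{B}=c:=\frac{w-1}{(1+\gamma)T}.
\]
\end{lemma}
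\begin{proof}
The position $K_i+1$ is a stopping time for $x$. When a symbol $a$ is appended to $y$, the
mass on $a$ is multiplied by $w$ and takes one step of the chain $\pi$. Since $w\nu=1$, this
acts, if pushes are ignored, as
\[
v\longmapsto\lambda^{-1}\Big(v+\frac{w-1}{q}\,v_a\,(1,\dots,1)\Big).
\]
This map fixes the uniform vector, which proves the first claim. It also divides
differences between coordinates by $\lambda$. For $v_1$, pushes add a correction whose
$\ell_1$-norm is at most $(1+w)\|v_0\|_1=1+w$. So the coordinates of $v_1(y)$ differ by
$O(1)$, and $\varphi_1(y)=\|v_1(y)\|_1+O(1)$.

Now $\E_U\|v_1(y)\|_1$ is the expectation of $w^{\mathrm{gap}}$ at time $B$ when
$x\sim\pi$ and $y\sim\PP_x$. A step of the random walk preserves this expectation, and a
push increases $w^{\mathrm{gap}}$ by $w-1$. It therefore equals $w+(w-1)\E[\text{number of
pushes}]$. The rear has speed $1/(1+\gamma)$, so Lemma~\ref{lem:renewal} and bounded
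convergence finish the proof.
\end{proof}

\section{Outer Bound}\label{sec:outer}

\begin{theorem}\label{thm:outer}
Fix $q\ge2$ and $0<\gamma<q-1$. As $\delta\to0$, every family of
$(\gamma,\delta,e^{o(n)})$-list-decodable $q$-ary codes has rate at most $\Psi+o(\delta)$.
\end{theorem}

By Lemma~\ref{lem:cover}, if a random $y\in\Sigma^m$ covers each word of a set with
probability at least $p$, then the set contains at most $L/p$ codewords. We apply this to
three classes of words. We will use the standard binomial estimate that, for
$x\in\Sigma^k$ and uniform $y\in\Sigma^l$ with $l\ge k$,
\begin{equation}\label{eq:binomial}
U(x\preceq y)\ \ge\ \Pr[\mathrm{Bin}(l,1/q)=k]\ \ge\ \frac{e^{-k\Phi(l/k-1)}}{l+1}.
\end{equation}
Fix a small $\eta>0$. We choose constants $\ell$, $D$ and $r$ in this order, then take
$\delta$ small, and finally let $n\to\infty$.

\subsection{Codewords with Long Periodic Stretches}
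Call an interval $I\subseteq[n]$ \emph{periodic} for $x$ if, for some $d\ge1$, we have
$|I|\ge\max(\ell,d^2)$ and $x_i=x_{i+d}$ for all $i\in I$. A position is periodic if it
lies in such an interval. Let $\rho(x)$ be the number of periodic positions.

\begin{lemma}\label{lem:periodic}
If $\ell$ is large enough in terms of $\eta$, and $\delta<\gamma\eta/2$, then at most
$Le^{(1-\eta/4)\Phi(\gamma)n}$ codewords have $\rho(x)>\eta n$.
\end{lemma}
\begin{proof}
In a minimal cover of the periodic positions by periodic intervals, alternate intervals are
disjoint. So $x$ has disjoint periodic intervals of total length at least $\eta n/2$. There
are at most $n/\ell$ of them, and the content of each interval $I$ is determined by its
period $d\le\sqrt{|I|}$ and its first $d$ symbols. Hence there are $e^{O(n/\sqrt\ell)}$
choices for the intervals and their contents.

Fix one choice. Form $y$ by copying these intervals and replacing each remaining stretch,
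of length $k$ say, by a uniform string of length $\lfloor(1+\gamma)k\rfloor$. The result has
length at most $m$, and we pad it. By~\eqref{eq:binomial}, it covers each word consistent
with the choice with probability at least
$\exp\big(-(1-\eta/2)\Phi(\gamma)n-O(n\ln\ell/\ell)\big)$.
\end{proof}

Fix such an $\ell$, and fix $D$ with
$2\sum_{d>D}\nu^{d-1}\max(\ell,d^2)\le\eta$.

\subsection{Codewords with Atypical Local Statistics}
Start the pointers at positions $1$ and $D+1$. Let $h(x)$ be $1/r$ times the expected
number of pushes at positions at most $r$, under $\PP_x$. This is a function of
$x_1,\dots,x_r$ with values in $[0,1]$. By Lemma~\ref{lem:renewal} and the renewal theorem,
we can fix $r$ so that $\E_\pi h\ge1/T-\eta$.

\begin{lemma}\label{lem:atypicalx}
There is $\kappa>0$, independent of $\delta$, such that for small $\delta$ at most
$Le^{(\Phi(\gamma)-\kappa)n}$ codewords have $h[x]<(\E_\pi h-\eta)n$.
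\end{lemma}
\begin{proof}
We first find $g:\Sigma^r\to\mathbb R$ with $\E_x\,g(y_1\cdots y_r)=h(x)$ for all $x$. Let
$V_k$ be the span of the functions
\[
x\longmapsto\PP_x(y_1\cdots y_k=z)=(q\lambda)^{-k}w^{K_0(x,z)},\qquad z\in\Sigma^k .
\]
We claim that $V_k$ consists of all functions of $x_1,\dots,x_k$. This holds for $k=0$.
Assume it for $k-1$, and let $f\in V_{k-1}\subseteq V_k$. Prepending a symbol $a$ to $z$
shows that $\one\{x_1=a\}wf(\theta x)+\one\{x_1\ne a\}f(x)$ lies in $V_k$. Subtracting $f$,
so does $\one\{x_1=a\}\big(wf(\theta x)-f(a\,\theta x)\big)$. Since $w>1$, comparing maximum
norms shows that $f\mapsto wf-f(a\,\cdot)$ is injective on $V_{k-1}$. It is therefore onto,
which proves the claim.

Lemma~\ref{lem:equalizer} gives $\E_Ug=\E_\pi h$. Let
$\mathcal Y=\{y\in\Sigma^m: g[y]\le(\E_Ug-\eta/2)m\}$. By the bounded differences
inequality, $U(\mathcal Y)\le e^{-2\kappa n}$ for some $\kappa>0$ independent of $\delta$.

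Let $x$ be as in the statement and draw $y\in\Sigma^m$ from $\PP_x$. The following hold
with probability tending to one. First, $K_0\sim\mathrm{Bin}(m,\frac1{1+\gamma})$ lies in
$[n-j,n]$, so $y$ covers $x$. Second, $g[y]$ is within $o(n)$ of the sum over time of $h$
evaluated at the rear pointer. Indeed, the differences form bounded martingale differences
along each residue class modulo $r$. Third, this sum is at most $(1+\gamma)h[x]+o(n)$,
because the rear's holding times are i.i.d.\ geometric with mean $1+\gamma$. For
$\delta<\eta/2$ these facts imply $y\in\mathcal Y$.

Changing measure, $U(y\in\mathcal Y\text{ and }y\text{ covers }x)\ge\frac12w^{-n}\lambda^m$.
So a uniform element of $\mathcal Y$ covers $x$ with probability at least
$e^{-(\Phi(\gamma)-2\kappa+O(\delta))n}$.
\end{proof}

\subsection{Typical Codewords}

\begin{lemma}\label{lem:typicalx}
Suppose that $\rho(x)\le\eta n$ and $h[x]\ge(1/T-2\eta)n$. For small $\delta$, a uniform
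$y\in\Sigma^m$ covers $x$ with probability at least $e^{-(\Psi+O(\eta\delta))n}$.
\end{lemma}
\begin{proof}
Let $B=\lceil\delta^{-1/5}\rceil$ and $G=\lceil\ln^2(1/\delta)\rceil$. Cut $x$ into blocks
of length $B$, followed by a \emph{tail} of length $n_0\in[\eta n,\eta n+B]$. We embed the
blocks into $y$ in turn, with at most one deletion in each. For a block $u$, let $\rho(u)$
count its positions that are periodic for $x$. We start the pointers afresh on $u$, and let
the front read on into $x$ if necessary.

A \emph{stay} is a maximal period without mismatch steps, cut off when the rear leaves the
block. During a stay the pointers only move jointly. By the definition of periodic
intervals,
\begin{equation}\label{eq:stay}
\text{in a stay with gap $d$, the rear visits at most $\max(\ell,d^2)$ non-periodic positions.}
\end{equation}

\emph{Step 1: There are many pushes.}
Let $J(u)$ be the expected number of pushes at positions at most $B$ under $\PP_u$. Two
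front pointers that share the same $y$ and the same rear keep their order, and whenever the
leading one is pushed, so is the other. Therefore, if the rear arrives at $i\le B-r+1$ with
gap at most $D$, the conditional expected number of pushes in $(i,i+r-1]$ is at least
$r\,h(u_i\cdots u_{i+r-1})$. Summing over $i$ counts each push at most $r$ times, so
\[
J(u)\ge h[u]-\E\,\#\{i\le B:\text{the rear arrives at $i$ with gap greater than }D\}.
\]
The race starts at most $B$ times within the block. By~\eqref{eq:visits}, the expected
number of stays with gap $d$ is at most $2B\nu^{d-1}$. Now~\eqref{eq:stay} and the choice of
$D$ give
\begin{equation}\label{eq:J}
J(u)\ge h[u]-\rho(u)-\eta B .
\end{equation}

\emph{Step 2: Each push is an opportunity to delete.}
For $i=0,1$, let $N_i$ be the first time at which $K_i=B$. Call the block \emph{shortened}
if the gap at time $N_1$ is at least $G$. A shortened block consumes $N_1$ symbols of $y$
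and uses one deletion. Any other block consumes $N_0$ symbols and uses none. Put
\[
b(u)=\E_U\big[w^B\lambda^{-N_1};\ \text{shortened}\big],\qquad
a(u)=\E_U\big[w^B\lambda^{-N_0};\ \text{not shortened}\big].
\]
The time $N_1$ equals the greedy embedding time of one of the $B$ words $u'$ obtained by
deleting a symbol of $u$. Summing over $u'$ and changing measure to $\PP_{u'}$ gives
\begin{equation}\label{eq:moments}
b(u)\le wB,\qquad \E_U\big[w^B\lambda^{-N_1}N_1^k\big]=O(B^{k+1})\quad(k=1,2).
\end{equation}
Also $1-a(u)=\PP_u(\text{shortened})\le w^{-G}b(u)\le\delta^3$.

To bound $b(u)$ from below, decompose according to the last push up to time $N_1$. If it
occurs at time $t$ and position $k$, write
\[
w^B\lambda^{-N_1}=w\cdot\big(w^{k-1}\lambda^{-t}\big)\cdot\big(w^{B-k}\lambda^{-(N_1-t)}\big).
\]
The first bracket is the density of $\PP_u$ at time $t$. The second is the density of the
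analogous law that favors the front's symbol, under which the gap walk goes up with
probability $1/(1+\nu)$. Hence $b(u)\ge w\sum_{k\le B}\PP_u(\text{push at }k)\,p_k$. Here
$p_k$ is the probability, under the second law and from positions $(k,k+1)$, that there is
no further push up to time $N_1$ and the gap is then at least $G$.

For small $\delta$, with probability at least $1-\nu-\eta$ this upward walk never hits $0$
and stays at or above $G$ from step $G^2$ on. Suppose that fewer than $G^2$ mismatch steps
occur by time $N_1$. Then the gap never exceeds $G^2$, so by~\eqref{eq:stay} the interval
$[k,B]$ has at most $2G^6$ non-periodic positions. At most $2G^6+\rho(u)$ values of $k$ have
this property, and all other values satisfy $p_k\ge1-\nu-\eta$. Thus
\[
b(u)\ge(w-1-w\eta)\big(J(u)-\rho(u)-2G^6\big).
\]
We sum over the blocks, using~\eqref{eq:J}, the hypotheses on $x$, and
$(r+G^6)/B\to0$. This gives
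\begin{equation}\label{eq:sumb}
\sum_u b(u)\ge\Big(\frac{w-1}{T}-O(\eta)\Big)n .
\end{equation}

\emph{Step 3: Choosing the shortened blocks.}
Let $S$ be a set of exactly $j$ blocks, each with $b(u)\ge1$. Let $\Omega_S$ be the event
that precisely these blocks are shortened. These events are disjoint. Let $N$ be the number
of symbols consumed by all blocks, which is a stopping time. The measure
$w^{n-n_0}\lambda^{-N}\one_{\Omega_S}\,dU$ has total mass
\[
\prod_{u\in S}b(u)\prod_{u\notin S}a(u)\ \ge\ (1-\delta^3)^n\prod_{u\in S}b(u).
\]
After it is normalized, the lengths consumed by the blocks are independent, with variances
$O(B^3)$. A block in $S$ has mean length $O(B^2)$ by~\eqref{eq:moments}. Any other block has
mean length $(1+\gamma)B+O(\delta^{3/2}B)$ by Cauchy--Schwarz. By Chebyshev's inequality, at
least half of the mass lies on
\[
N=(1+\gamma)(n-n_0)+O(\delta^{3/5}n).
\]

For such $N$ we have $m-N=(1+\gamma')n_0$ with $\gamma'-\gamma=O(\delta^{3/5}/\eta)$. Apply
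\eqref{eq:binomial} and expand $\Phi$ around $\gamma$. The tail embeds into the remaining
$m-N$ symbols of $y$ with probability at least
\[
w^{-n_0}\lambda^{m-N}e^{-O(\delta^{6/5}n/\eta)}\ \ge\ w^{-n_0}\lambda^{m-N}e^{-\eta\delta n}.
\]
When it does, $y$ covers $x$. Summing over $S$,
\[
U(y\text{ covers }x)\ \ge\ w^{-n}\lambda^me^{-2\eta\delta n}\sum_S\prod_{u\in S}b(u)
\ \ge\ w^{-n}\lambda^me^{-2\eta\delta n}\,
\frac{\big(\sum_ub(u)-n/B-jwB\big)^j}{j!}.
\]
The last step picks the blocks of $S$ one at a time and uses $b(u)\le wB$. The lemma follows
from \eqref{eq:sumb}, Stirling's formula and~\eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
Every codeword falls under one of Lemmas~\ref{lem:periodic}, \ref{lem:atypicalx}
and~\ref{lem:typicalx}. Since $\Psi\to\Phi(\gamma)$ as $\delta\to0$, the third bound is the
largest for small $\delta$. So the rate is at most $\Psi+O(\eta\delta)$, and $\eta$ is
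arbitrary.
\end{proof}

\section{Inner Bound via Random Markov Codes}\label{sec:inner}
We draw codewords from $\pi$, conditioned on one statistical test. Fix a small $\eta>0$. By
Lemma~\ref{lem:equalizer}, we can fix a constant $B$ such that $\E_U\varphi_1\le(c+\eta)B$
on $\Sigma^B$. In this section $h$ denotes the local function $\varphi_1-\E_U\varphi_1$ on
$\Sigma^B$. We first treat the received words on which $h$ has a small average.

\begin{lemma}\label{lem:typicaly}
For small $\delta$, every $y\in\Sigma^m$ with $h[y]\le\eta m$ satisfies
$\pi(y\text{ covers }x)\le e^{-(\Psi-O(\eta\delta))n}$.
\end{lemma}
\begin{proof}
For $0<\xi\le1/(2w)$, let $Z(y)=\lambda^{-|y|}\E_\pi\sum_{i\ge0}\xi^iw^{K_i(x,y)}$. By
\eqref{eq:split} and the Markov property at the stopping times $K_i+1$,
\[
Z(zy)\le\Big(\sum_{i\ge0}\xi^i\varphi_i(z)\Big)Z(y).
\]
We have $\varphi_0=1$ and $\varphi_i(z)\le qw^{|z|+i}$. So for $|z|\le B$ the bracket is
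$1+\xi\varphi_1(z)+O_B(\xi^2)$. On the empty string, $Z$ is at most $2$.

By averaging over the $B$ offsets, we can cut $y$ into blocks of length $B$ and two shorter
end pieces so that $\varphi_1$ sums to at most $(c+2\eta)m$ over the blocks. Markov's
inequality gives
\[
\pi(K_j\ge n)\le\xi^{-j}w^{-n}\lambda^mZ(y)
\le\xi^{-j}w^{-n}\lambda^m\exp\big(\xi(c+2\eta)m+O_B(1+\xi^2m)\big).
\]
Take $\xi=j/((c+2\eta)m)$. Since $cm\le(w-1)n/T$, the claim follows from~\eqref{eq:psi}.
\end{proof}

For the other received words, we show that an unusual statistic of $y$ forces an unusual
statistic on its likely subsequences. We use the following random \emph{filter}. It scans a
string from left to right. It keeps every symbol that equals the last kept symbol, and keeps
any other symbol with probability $1-1/\lambda$. For a function $g$ of $r$ symbols and an
infinite string $z$, let $(\mathcal Dg)(z)$ be the expected value of $g$ on the first $r$
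kept symbols, when the filter begins by keeping $z_1$.

\begin{lemma}\label{lem:dense}
The functions $\mathcal Dg$, for local $g$, are dense in the continuous functions on
$\Sigma^{\mathbb N}$ with the maximum norm.
\end{lemma}
\begin{proof}
Define operators on continuous functions by
\[
(A_af)(z)=\lambda^{-1}\one\{z_1=a\}f(\theta z),\qquad A=\sum_aA_a,\qquad
R_a=A_a\sum_{k\ge0}(A-A_a)^k .
\]
The sum of $A_{a_1}\cdots A_{a_k}$ over any set of words of length $k$ has norm at most
$\lambda^{-k}$. So all sums over distinct words converge in norm. If $g$ is the indicator of
$a_1\cdots a_r$, then $\mathcal Dg$ is a positive multiple of
$R_{a_1}\cdots R_{a_{r-1}}A_{a_r}1$. The closure $V$ of the range of $\mathcal D$ therefore
contains each $A_a1$. It is also invariant under the closed unital algebra $\mathcal R$
generated by the $R_a$.

Cutting a word before each occurrence of $a$ shows that
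$\sum_{k\ge1}R_a^k=A_a(I-A)^{-1}$. So this operator lies in $\mathcal R$. Summing over $a$
and adding $I$ gives $Y=(I-A)^{-1}\in\mathcal R$. The spectrum of $Y$ is a compact subset of
the open right half-plane. Thus, for small $t>0$, the operator $I-tY$ has spectral radius
less than one, and $I-A=t\sum_{k\ge0}(I-tY)^k\in\mathcal R$. It follows that
$A_a\in\mathcal R$. Hence $V$ contains every $A_{a_1}\cdots A_{a_k}1$, and these span the
local functions.
\end{proof}

\begin{lemma}\label{lem:atypicaly}
There are a local function $g$ with $|\E_\pi g|\le\eta/10$ and a constant $\kappa>0$, both
independent of $\delta$, with the following property. For all large $m$, all $y\in\Sigma^m$
with $h[y]>\eta m$, and all $k$,
\[
\pi\{x\in\Sigma^k:\ x\preceq y,\ g[x]\le\eta m/2\}\le w^{-k}\lambda^me^{-\kappa m}.
\]
\end{lemma}
\begin{proof}
The expected sum of $h$ from one kept position up to, but excluding, the next is
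\[
\tilde h(z)=\sum_{t\ge1}\lambda^{1-t}\,\one\{z_2,\dots,z_t\ne z_1\}\,h(\theta^{t-1}z).
\]
This function is continuous. Under $U$ the indicator is independent of $\theta^{t-1}z$, so
$\E_U\tilde h=0$. By Lemma~\ref{lem:dense}, choose a function $g$ of $r$ symbols with
$\|\mathcal Dg-\tilde h\|_\infty\le\eta/10$. The chain $\pi$ repeats a symbol with
probability $\lambda/w$ and moves to each other symbol with probability $(\lambda-1)/w$. The
ratio of these is $1-1/\lambda$, so the filter turns $U$ into $\pi$. Hence
$|\E_\pi g|=|\E_U\mathcal Dg|\le\eta/10$.

Run the filter on $y$, with a uniform symbol $X_0$ playing the role of the last kept symbol
at the start. Let $X$ be the string of kept symbols of $y$. We claim that
\begin{equation}\label{eq:conc}
\Pr\big[g[X]<0.7\,\eta m\big]\le e^{-\Omega_{g,h,\eta}(m)} .
\end{equation}
Extend $y$ arbitrarily, let $t_1<t_2<\cdots$ be the kept positions, and put
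\[
\Delta_i=\sum_{t_i\le t<t_{i+1}}h(\theta^{t-1}y)-g(y_{t_i}\cdots y_{t_{i+r-1}}).
\]
Given the history up to $t_i$, this variable has mean at most $\eta/10$ and a uniformly
exponential tail. It is determined by the history up to $t_{i+r}$. Applying the exponential
Markov inequality to each residue class of $i$ modulo $r$ gives
$\sum_{i:\,t_i\le m}\Delta_i\le\eta m/5$, except with exponentially small probability. This
sum equals $h[y]-g[X]$ up to two boundary terms with exponential tails, which
proves~\eqref{eq:conc}.

Next we identify the law of $X$. The outcome $X_0X=x_0x_1\cdots x_l$ requires the kept
positions to be the rightmost embedding of $x_1\cdots x_l$ in $y$, with no $x_0$ before
them. So it is possible exactly when $x_1\cdots x_l\preceq y$ and
$x_0\cdots x_l\not\preceq y$. Its probability is then
\[
q^{-1}\lambda^{l-m}(1-1/\lambda)^{\#\{i:\,x_i\ne x_{i-1}\}}
=\pi(x_0\cdots x_l)\,w^l\lambda^{-m}.
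\]
Extend a sample of $\pi$ to the left until it stops being a subsequence of $y$. For the set
$\mathcal X$ in the statement, this gives
\[
\pi(\mathcal X)=\lambda^m\,\E\big[w^{-|X|};\ X\text{ ends with a word of }\mathcal X\big].
\]
On this event $|X|\ge k$. If also $g[X]\ge0.7\,\eta m$, then
$(|X|-k)\|g\|_\infty\ge\eta m/5$. Together with~\eqref{eq:conc}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:inner}
Fix $q\ge2$ and $0<\gamma<q-1$. As $\delta\to0$, there are families of
$(\gamma,\delta,L)$-list-decodable $q$-ary codes of rate at least $\Psi-o(\delta)$, with $L$
independent of the block length.
\end{theorem}
\begin{proof}
Take $g$ from Lemma~\ref{lem:atypicaly} and let
$\mathcal P=\{x\in\Sigma^n:g[x]\le\eta n/5\}$. By the ergodic theorem,
$\pi(\mathcal P)\to1$. We claim that, for small $\delta$, every $y\in\Sigma^m$ satisfies
\[
\pi\{x\in\mathcal P: y\text{ covers }x\}\le e^{-R_0n},\qquad R_0=\Psi-O(\eta\delta).
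\]
If $h[y]\le\eta m$, this is Lemma~\ref{lem:typicaly}. Otherwise, a covered $x\in\mathcal P$
has a subsequence $x'\preceq y$ of length $n-j$, and
$g[x']\le\eta n/5+O_g(j)\le\eta m/2$. Each $x'$ arises from at most $\binom njq^j$ words
$x$, and each of them has $\pi(x)\le e^{O(j)}\pi(x')$. By Lemma~\ref{lem:atypicaly}, the
total mass is at most
$e^{O(\delta\ln(1/\delta))n}w^{-n}\lambda^me^{-\kappa m}$. For small $\delta$ this is less
than $e^{-\Phi(\gamma)n}\le e^{-R_0n}$.

Let $0<R<R_0$ and draw $\lfloor e^{Rn}\rfloor$ independent words from
$\pi(\cdot\mid\mathcal P)$. The probability that some $y$ covers $L+1$ of them is at most
$q^m\big(2e^{-(R_0-R)n}\big)^{L+1}$, which tends to zero for a large constant $L$. When no
$y$ does, no word is drawn more than $L$ times, so removing repeats does not change the
rate. Lemma~\ref{lem:cover} finishes the proof, since $\eta$ is arbitrary.
\end{proof}

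\section{Ruling Out Closed Forms}\label{sec:closed}
Let $W_q(\nu)=(1-\nu)T_q(\nu)$. We use two properties of this function, which are proved in
the appendices.

\begin{lemma}\label{lem:log}
For every fixed $q\ge2$, we have $W_q(1-\eps)=\Theta(\ln\frac1\eps)$ as $\eps\to0$.
\end{lemma}

\begin{lemma}\label{lem:lambert}
For $0<\nu<1$, the limit $W_\infty(\nu)=\lim_{q\to\infty}W_q(\nu)$ exists and is given
by~\eqref{eq:lambert}.
\end{lemma}

A partial function is \emph{definable in $\Ran$} if its graph is described by a first-order
formula over the reals that uses real constants, $+$, $\times$, $<$ and restrictions of
analytic functions to compact boxes. It is \emph{definable in $\Rae$} if the formula may also
use $\exp$ on all of $\mathbb R$. We call the latter functions \emph{closed forms}. Suprema,
infima, inverses and limits are expressed by quantifiers, so they preserve this class. We use
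three known results.

\begin{fact}[O-minimality, see~\cite{DMM94}]\label{fact:omin}
The domain of a closed form in one variable is a finite union of points and intervals, on
each of which the function is monotone.
\end{fact}

\begin{fact}[Corollary 5.5 of~\cite{DMM97}]\label{fact:conv}
If a closed form $f$ has an asymptotic expansion $f(\tau)\sim\sum_{k\ge0}a_k\tau^k$ as
$\tau\to0^+$, then this series has a positive radius of convergence.
\end{fact}

\begin{fact}[Valuation inequality~\cite{DMM94,vdD}]\label{fact:val}
Let $f_1,\dots,f_k$ be germs at $0^+$ of closed forms. Let $\langle f_1,\dots,f_k\rangle$
be the field of germs $G(f_1,\dots,f_k)$ with $G$ definable in $\Ran$. Identify two of its
positive elements if their ratio is $\Theta(1)$. Under multiplication, the resulting classes
form a $\mathbb Q$-vector space of dimension at most $k$.
\end{fact}

Say that a function $F(\gamma,\delta)$ \emph{matches} $C_q$ if, for each
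$\gamma\in(0,q-1)$, it is defined for all small $\delta>0$ and
$F(\gamma,\delta)=C_q(\gamma,\delta)+o(\delta)$. This is weaker than equality. Given $F$, put
$\gamma=(q-1)(1-\eps)$ and
\begin{equation}\label{eq:extract}
E(\eps,\delta)=\frac{F(\gamma,\delta)-\Phi(\gamma)}{\delta}
+\ln\frac{e\,q\,\eps^2}{(1+\gamma)\delta}.
\end{equation}
If $F$ matches $C_q$, then~\eqref{eq:main} gives
$\lim_{\delta\to0}E(\eps,\delta)=\ln W_q(1-\eps)$.

\begin{theorem}\label{thm:closed}
Let $F(q,\gamma,\delta)$ be a closed form in three real variables. Then $F(q,\cdot,\cdot)$
matches $C_q$ for at most finitely many integers $q$.
\end{theorem}
\begin{proof}
Suppose that it matches for infinitely many $q$. With $q$ as a real variable,
\eqref{eq:extract} is a closed form, and so is its limit $V(q,\eps)$ as $\delta\to0$. Fix
$\eps\in(0,1)$. By Fact~\ref{fact:omin}, $V(\cdot,\eps)$ is defined and monotone for all
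large $q$. Its limit at infinity is therefore $\ln W_\infty(1-\eps)$. So $W_\infty$ is a
closed form, and by~\eqref{eq:lambert} so is
\[
\Lambda(s)=\sum_{k\ge1}\frac{s^k}{1-(-s)^k}=M(s)-2M(s^2)+2M(s^4),
\qquad M(s)=\sum_{k\ge1}\frac{s^k}{1-s^k}.
\]
The identity follows by separating odd and even $k$ and using
$\frac z{1+z}=\frac z{1-z}-\frac{2z^2}{1-z^2}$.

The Mellin transform of $M(e^{-\tau})$ is $\Gamma\zeta^2$. This gives the classical
expansion (see~\cite{FGD})
\[
M(e^{-\tau})\sim\frac{\ln(1/\tau)+\gamma_{\mathrm E}}{\tau}+\frac14
-\sum_{k\ge1}\frac{B_{2k}^2}{2k\,(2k)!}\,\tau^{2k-1},
\]
where $\gamma_{\mathrm E}$ is Euler's constant and the $B_{2k}$ are the Bernoulli numbers. So
for suitable constants $a$ and $b$, the closed form $\Lambda(e^{-\tau})-(a+b\ln\tau)/\tau$
has the asymptotic expansion
\[
\frac14-\sum_{k\ge1}\big(1-2^{2k}+2^{4k-1}\big)\frac{B_{2k}^2}{2k\,(2k)!}\,\tau^{2k-1}.
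\]
Since $|B_{2k}|\ge2\,(2k)!/(2\pi)^{2k}$, this series diverges for every $\tau\ne0$. This
contradicts Fact~\ref{fact:conv}.
\end{proof}

An \emph{entropy formula} is a function
$f_0\big(\gamma,\delta,\ln f_1(\gamma,\delta),\dots,\ln f_k(\gamma,\delta)\big)$, where
$f_0,\dots,f_k$ are semialgebraic and $f_1,\dots,f_k$ are positive. This allows products,
quotients, roots, minima and maxima of entropies with algebraic arguments.

\begin{theorem}\label{thm:entropy}
For every $q\ge2$, no entropy formula matches $C_q$.
\end{theorem}
\begin{proof}
Otherwise $E$ in~\eqref{eq:extract} is an entropy formula in $(\eps,\delta)$, and its limit
$\ln W_q(1-\eps)$ is a closed form. Let $\delta_0(\eps)$ be the largest number in $(0,1]$ such
that $E(\eps,\cdot)$ is defined and within $1$ of this limit on $(0,\delta_0)$. Then
\[
\delta(\eps)=\min\big(\delta_0(\eps)/2,\ \exp(-e^{1/\eps})\big)
\]
is a closed form. By Lemma~\ref{lem:log},
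$E(\eps,\delta(\eps))=\ln\ln\frac1\eps+O(1)$.

Each of the four germs $\ln\frac1\eps$, $\frac1\eps$, $\ln\frac1\delta$, $\frac1\delta$
grows faster than all powers of the one before it. By Fact~\ref{fact:val}, every positive
element of the field
$\mathcal K=\langle\ln\frac1\eps,\frac1\eps,\ln\frac1\delta,\frac1\delta\rangle$ has the
order of a product of rational powers of these germs. No such product has order
$\ln\ln\frac1\eps$. It thus suffices to show that $E(\eps,\delta(\eps))\in\mathcal K$.

Let $f$ be the argument of a logarithm in $E$. By Fact~\ref{fact:val} applied to
$\langle\eps,\delta\rangle$, we have $f(\eps,\delta(\eps))=\eps^a\delta^bu$ with
$a,b\in\mathbb Q$, $u\in\mathcal K$ and $u=\Theta(1)$. The logarithm on a compact subinterval
of $(0,\infty)$ is definable in $\Ran$. Hence $\ln f=a\ln\eps+b\ln\delta+\ln u\in\mathcal K$.
Finally, $\mathcal K$ is closed under semialgebraic functions.
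\end{proof}

\appendix
\begin{center}\bfseries\Large Appendices\end{center}

\noindent
In the race, the front visits as many positions as the rear makes moves. Whether it visits a
position is decided before that position is inspected. Hence $W_q(\nu)$ is the expected number
of redrawn positions that the front visits. We say that each such visit begins a new
\emph{epoch}.

\section{Proof of Lemma~\ref{lem:log}}
Let $\nu=1-\eps\ge1/2$.

\paragraph{Upper bound.}
Charge $\eps+1/d$ to each mismatch step taken from gap $d$. By~\eqref{eq:visits}, the expected
total charge is $O(\ln\frac1\eps)$. It suffices to show that each epoch receives conditional
expected charge $\Omega(1/q)$.

Suppose that an epoch begins with gap $d$, and let $k=\min(d,\lceil1/\eps\rceil)$. Some symbol
$a$ fills at most half of the $k$ positions starting at the rear. With conditional probability
$\nu^{2k}/q=\Omega(1/q)$, the redrawn symbol is $a$ and the next $2k$ positions are not
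redrawn. Assume this happens, and consider the period until $\lceil k/2\rceil$ mismatch steps
have been made. Passing a symbol other than $a$ costs the rear a mismatch step, so it cannot
pass all $k$ positions earlier. In particular, the race cannot end earlier. In this period the
front moves at most $2k$ times, and the gap is at most $2d$. The epoch therefore receives
charge at least $\frac k2(\eps+\frac1{2d})\ge\frac14$.

\paragraph{Lower bound.}
When the front first enters a new run of equal symbols, the gap is $Z_0=1$. Suppose that the
front has just entered a new run, the gap is $Z_i$, and the rear is in the preceding run. Unless
the front meets a redrawn position, all steps are mismatch steps until the rear has moved $Z_i$
times. The gap $Z_{i+1}$ is then the number of moves the front has made meanwhile. This is a sum
of $Z_i$ independent geometric variables of mean $\nu$. If $Z_{i+1}>0$, the pointers move jointly
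until the front enters a new run, and the situation repeats.

So the gaps follow a branching process with geometric offspring, until the front meets a redrawn
position in a mismatch step. This happens within $i$ generations with probability at most
$\eps\,\E[Z_1+\dots+Z_i]\le\eps i$. The branching process satisfies
$\Pr[Z_i>0]=\nu^i/(1+\nu+\dots+\nu^i)\ge\nu^i/(i+1)$. Each surviving generation begins an epoch,
so
\[
W_q(\nu)\ge\sum_{0\le i\le\eps^{-1/2}}\Big(\frac{\nu^i}{i+1}-\eps i\Big)
=\frac12\ln\frac1\eps-O(1).\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:lambert}}

\paragraph{Passing to the limit.}
Consider the race in which every redraw produces a symbol never seen before. Couple it to the
$q$-ary race by using the same redrawn positions and the same coins. The two races agree unless
two independently drawn symbols that they inspect coincide, and this has probability $o(1)$ as
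$q\to\infty$. By the uniform moment bound in Lemma~\ref{lem:renewal}, $W_q(\nu)$ converges to
the expected number of epochs in the new race.

\paragraph{A functional equation.}
Let $V(z)$ be the expected sum of $z^d$ over all epochs, where $d$ is the gap at the start of the
epoch. It is continuous on $[0,1]$, with $V(0)=0$ and $V(1)=W_\infty(\nu)$. The first epoch has
$d=1$.

Put $\mu=1/(1+\nu)$, and let an epoch start with gap $d$. Until the rear has moved $d$ times or
the epoch ends, each step is a mismatch step. The rear moves with probability $\mu$. The front
moves within its run with probability $\mu\nu^2$, and it starts a new epoch with probability
$\mu\nu(1-\nu)$. If the rear completes its $d$ moves, then either the race is over, which has
probability $\mu^d$, or the gap stays unchanged until the next epoch. Write
$\psi=\psi(z)=\mu/(1-\mu\nu^2z)$. The gap at the start of the next epoch, if there is one, has
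generating function
\[
\sum_{i<d}z^{d-i}\psi^i\cdot\nu(1-\nu)z\psi+\psi^d-\mu^d
=\alpha z^d+(1-\alpha)\psi^d-\mu^d,\qquad
\alpha=\frac{\nu(1-\nu)z^2\psi}{z-\psi}.
\]
Since the race ends almost surely, $V(\mu)=1$. Summing over epochs gives
$V(z)=z+\alpha V(z)+(1-\alpha)V(\psi(z))-1$, that is,
\begin{equation}\label{eq:functional}
V(z)-V(\psi(z))=\frac{z-1}{1-\alpha}=\frac{(1+\nu)z-\nu^2z^2-1}{1-\nu z}.
\end{equation}
By continuity, the two outer expressions agree on all of $[0,1]$.

\paragraph{Solving the equation.}
We have $s+1/s=1+1/\nu$. In the coordinate $u=(\nu z-s)/(\nu z-1/s)$, the map $\psi$ becomes
$u\mapsto s^2u$, and the right side of~\eqref{eq:functional} becomes
\[
-\Big(\frac1s-s\Big)\Big(\frac u{1-u}+\frac u{s+u}\Big).
\]
The points $z=1$ and $z=0$ correspond to $u=-s^3$ and $u=s^2$. Their orbits under $\psi$ stay in
$[0,1]$ and have the same limit. Summing~\eqref{eq:functional} along both orbits and subtracting,
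\[
W_\infty(\nu)=V(1)-V(0)=\Big(\frac1s-s\Big)\sum_{k\ge0}
\Big(\frac{s^{2k+1}}{1+s^{2k+1}}+\frac{2s^{2k+2}}{1-s^{2k+2}}+\frac{s^{2k+3}}{1+s^{2k+3}}\Big).
\]
The sum equals $2\sum_{k\ge1}\frac{s^k}{1-(-s)^k}-\frac s{1+s}$, which
gives~\eqref{eq:lambert}. \qed

\begin{thebibliography}{99}

\bibitem{BSP} H.~Boche, R.~F. Schaefer, and H.~V. Poor. Shannon meets Turing: Algorithmic
computability of the capacities of finite-state channels. \emph{Communications in Information
and Systems}, 20, 2020.

\bibitem{BC} B.~Bukh and C.~Cox. Periodic words, common subsequences and frogs. \emph{Annals of
Applied Probability}, 32, 2022.

\bibitem{CDR} R.~Con, D.~Doron, and J.~Ribeiro. The insertion list-decoding capacity and an
improved bound on the deletion list-decoding capacity. arXiv:2607.03989, 2026.

\bibitem{vdD} L.~van den Dries. $T$-convexity and tame extensions II. \emph{Journal of Symbolic
Logic}, 62:14--34, 1997.

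\bibitem{DMM94} L.~van den Dries, A.~Macintyre, and D.~Marker. The elementary theory of
restricted analytic fields with exponentiation. \emph{Annals of Mathematics}, 140:183--205, 1994.

\bibitem{DMM97} L.~van den Dries, A.~Macintyre, and D.~Marker. Logarithmic-exponential power
series. \emph{Journal of the London Mathematical Society}, 56:417--434, 1997.

\bibitem{FGD} P.~Flajolet, X.~Gourdon, and P.~Dumas. Mellin transforms and asymptotics: Harmonic
sums. \emph{Theoretical Computer Science}, 144:3--58, 1995.

\bibitem{GHS} V.~Guruswami, B.~Haeupler, and A.~Shahrasbi. Optimally resilient codes for
list-decoding from insertions and deletions. In \emph{STOC}, pages 524--537, 2020.

\bibitem{HS} B.~Haeupler and A.~Shahrasbi. Rate-distance trade-offs for list-decodable
insertion-deletion codes. arXiv:2009.13307, 2020.

\bibitem{HSS} B.~Haeupler, A.~Shahrasbi, and M.~Sudan. Synchronization strings: List decoding
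for insertions and deletions. In \emph{ICALP}, pages 76:1--76:14, 2018.

\bibitem{KMS} A.~Kalai, M.~Mitzenmacher, and M.~Sudan. Tight asymptotic bounds for the deletion
channel with small deletion probabilities. In \emph{ISIT}, 2010.

\bibitem{KM} Y.~Kanoria and A.~Montanari. Optimal coding for the binary deletion channel with
small deletion probability. \emph{IEEE Transactions on Information Theory}, 59, 2013.

\bibitem{LTX} S.~Liu, I.~Tjuawinata, and C.~Xing. Efficiently list-decodable insertion and
deletion codes via concatenation. \emph{IEEE Transactions on Information Theory},
67:5778--5790, 2021.

\bibitem{Mills} H.~D. Mills. Marginal values of matrix games and linear programs. In
\emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956.

\bibitem{MIMO} The capacity of a one-bit MIMO channel almost never has an exact expression:
Non-analyticity in the power. arXiv:2612.27133, 2026.

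\end{thebibliography}
\end{document}
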